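\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1.}\ }

\title{Gain estimation on Gaussian dirty paper:\\ the exact asymptotic error for weak and for strong watermarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Notation}

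The host $\X\sim\mathcal N(\mathbf 0,\sigma_X^2\mathbf I_n)$, the channel noise $\N\sim\mathcal N(\mathbf 0,\sigma_N^2\mathbf I_n)$ and the key $K$ are independent. The key takes values in a standard Borel space and is known at both ends; it may be a dither or a whole codebook. An \emph{embedder} is any measurable map $(\X,K)\mapsto\Y\in\mathbb R^n$ with
\[
\E\|\Y-\X\|^2\le n\sigma_W^2 .
\]
The three variances are positive and known. The receiver observes
\[
\Z=t\Y+\N
\]
and forms an estimate $\hat t(\Z,K)$, possibly biased, of the gain $t>0$. The Fisher information of $(\Z,K)$ about $t$ is $I_n(t)$. For an interval $\mathcal T$ and a gain $t_0>0$, put
\[
R_n(\mathcal T)=\inf_{\text{embedder},\ \hat t}\ \sup_{t\in\mathcal T}\E_t(\hat t-t)^2,
\qquad
\cR(t_0)=\lim_{\eta\downarrow0}\ \lim_{n\to\infty} nR_n([t_0-\eta,t_0+\eta]).
\]
Every statement about $\cR(t_0)$ below holds whether the inner limit is read as $\liminf$ or as $\limsup$. The normalized powers are
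\[
Q=\frac{t_0^2\sigma_X^2}{\sigma_N^2},\qquad P=\frac{t_0^2\sigma_W^2}{\sigma_N^2},\qquad
S_+=(\sqrt Q+\sqrt P)^2,\qquad S_-=\big((\sqrt Q-\sqrt P)_+\big)^2 ,
\]
and $\mathrm{DWR}=\sigma_X^2/\sigma_W^2$. For $S\ge0$ we write
\[
\chi(S)=(\sqrt{S+1}-\sqrt S)^2,\qquad \kappa(S)=4S\chi(S)=(1-\chi(S))^2 .
\]
Thus $\chi$ decreases from $1$ to $0$, $\kappa$ increases from $0$ to $1$, and $\chi(1/3)=1/3$.

We determine $\cR(t_0)$ exactly, at every gain and noise level, when the DWR is at least $8.07$~dB or at most $-3.02$~dB. In between we determine it within a factor $1.02$.

\section{Hypotheses}\label{sec:hyp}

The exact results need \emph{any one} of the following conditions:
\begin{align*}
\text{Hypothesis 1 (weak watermark):}&\qquad \sigma_W/\sigma_X\le\tfrac89\,\kappa(S_+),\\
\text{Hypothesis 2 (strong watermark):}&\qquad \sigma_W^2\ge2\sigma_X^2,\\
\text{Hypothesis 3 (low SNR):}&\qquad S_+\le1/3 .
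\end{align*}
If Hypothesis 3 fails, then $\kappa(S_+)>4/9$. So at least one hypothesis holds whenever $\sigma_W/\sigma_X\notin(32/81,\sqrt2)$, which gives the DWR range quoted above. At high SNR, Hypothesis 1 extends to ratios $\sigma_W/\sigma_X$ close to $8/9$.

The closest earlier work is the report of Comesa\~na-Alfaro and P\'erez-Gonz\'alez \cite{CP}; gain estimation by dirty paper coding is also the subject of the thesis \cite{DC}. The report treats distortion-compensated lattice quantizers as $n$ and the host-to-lattice ratio tend to infinity. From an approximate likelihood it obtains
\begin{equation}\label{eq:old}
I_n(t_0)\approx\frac{n\sigma_X^2}{\sigma_N^2+(1-\alpha)^2\alpha^{-2}\sigma_W^2t_0^2},
\qquad \alpha\le1,\quad \alpha<\frac{2P}{1+P}.
\end{equation}
It compares this with the \emph{pilot bound} $\sigma_N^2/(n(\sigma_X+\sigma_W)^2)$ on the mean squared error (MSE), which comes from revealing $\Y$ to the receiver. For $P<1$ the two differ in that limit by the factor $(1+P)^2/(4P)$, which is unbounded. We know of no earlier converse for general embedders that improves on the pilot bound.

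\section{Target function definition}\label{sec:target}

Let $\Gamma(x)=x/(1+x^2)$ for $0\le x\le1$ and $\Gamma(x)=1/2$ for $x\ge1$. This function is $C^1$, concave and nondecreasing. For $S\in[S_-,S_+]$, which will be the normalized power of $\Y$, define
\begin{align}
x(S)&=2S+1-\sqrt{\frac{S+1}{Q}}\,(S+Q-P)\nonumber\\
&=\chi(S)+\sqrt{\frac{S+1}{Q}}\,\Big[P-(\sqrt S-\sqrt Q)^2\Big]\ \ge\ \chi(S).\label{eq:x}
\end{align}
The target function and its maximum are
\[
F(S)=S-\tfrac12+\Gamma(x(S)),\qquad F^*=\max_{S_-\le S\le S_+}F(S).
\]
Since $\chi(S)+1/\chi(S)=4S+2$, we have $\Gamma(\chi(S))=1/(4S+2)$. Hence
\[
F(S)\ \ge\ F_0(S):=S-\tfrac12+\Gamma(\chi(S))=\frac{2S^2}{2S+1},
\]
with equality at $S=S_+$.

\begin{theorem}\label{th:main}
Fix $\sigma_X,\sigma_W,\sigma_N,t_0>0$.
\begin{enumerate}
\item[(a)] Under any one of Hypotheses 1--3,
\[
\cR(t_0)=t_0^2/F^*,
\]
and $I_n(t_0)\le nF^*/t_0^2$ for every $n\ge1$ and every embedder.
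\item[(b)] Under Hypothesis 1, $F^*=F_0(S_+)$, that is,
\begin{equation}\label{eq:closed}
\cR(t_0)=\frac{\sigma_N^2}{(\sigma_X+\sigma_W)^2}+\frac{\sigma_N^4}{2t_0^2(\sigma_X+\sigma_W)^4}.
\end{equation}
This value is attained by a scheme that uses no key and does not depend on $t_0$. If instead $\sigma_W/\sigma_X>\kappa(S_+)$, then $\cR(t_0)$ is strictly smaller than the right side of \eqref{eq:closed}.
\item[(c)] For all parameter values,
\[
\frac{t_0^2}{1.02\,F^*}\le\cR(t_0)\le\frac{t_0^2}{F^*},
\qquad
\cR(t_0)>\frac{\sigma_N^2}{(\sigma_X+\sigma_W)^2}.
\]
\end{enumerate}
\end{theorem}

In \cite{CP} the host power may grow faster than $n$. The next result covers polynomial growth, and removes the factor $(1+P)^2/(4P)$ there too.

\begin{theorem}\label{th:joint}
Fix $\sigma_W,\sigma_N,C>0$ and $0<t_1<t_2$. If $\sigma_X=\sigma_X(n)\to\infty$ and $\sigma_X\le n^C$, then
\[
R_n([t_1,t_2])=(1+o(1))\,\frac{\sigma_N^2}{n\sigma_X^2}.
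\]
\end{theorem}

Section~\ref{sec:schemes} proves the upper bounds on the MSE. The main new result is the converse of Section~\ref{sec:fisher}. Section~\ref{sec:mse} shows when the two meet. We will use the following identities, where $\mu=\sqrt{S/(S+1)}$:
\begin{equation}\label{eq:mu}
\chi(S)=\frac{1-\mu}{1+\mu},\quad
\kappa(S)=\frac{4\mu^2}{(1+\mu)^2},\quad
2S+1=\frac{1+\mu^2}{1-\mu^2},\quad
\Gamma'(\chi(S))=\frac{\mu(1+\mu)^2}{(1+\mu^2)^2}.
\end{equation}

\section{Estimation algorithms}\label{sec:schemes}

In this section we choose units so that $\sigma_N=1$. All three schemes use the classical energy estimator. Suppose that $\mathbf V=t\bv+\N'$ in $\mathbb R^m$, where $\N'$ is standard Gaussian and only $r=\|\bv\|>0$ is known. Put $\hat t_r(\mathbf V)=r^{-1}\sqrt{(\|\mathbf V\|^2-m)_+}$. Then
\begin{equation}\label{eq:energy}
\E(\hat t_r-t)^2\le\Big(1+\frac{9\varsigma}{t^2}\Big)^2\Big(\frac1{r^2}+\frac{m}{2t^2r^4}\Big),
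\qquad \varsigma^2=\frac{4t^2}{r^2}+\frac{2m}{r^4}.
\end{equation}

\begin{proof}
The variable $\Delta=(\|\mathbf V\|^2-m)/r^2-t^2$ has mean $0$ and variance $\varsigma^2$. It is a quadratic polynomial in Gaussian variables, so $\E\Delta^4\le81\varsigma^4$ by hypercontractivity \cite{Janson}. For all real $z$ we have $|\sqrt{(1+z)_+}-1-z/2|\le z^2/2$. Hence $|\hat t_r-t-\Delta/(2t)|\le\Delta^2/(2t^3)$, and the triangle inequality in $L^2$ gives \eqref{eq:energy}.
\end{proof}

\subsection{Constant-energy embedding}\label{sec:sphere}

For $n\ge\sigma_X^2/\sigma_W^2$, let
\[
\Y=r_n\frac{\X}{\|\X\|},\qquad r_n=\E\|\X\|+\sqrt{n\sigma_W^2-\sigma_X^2},\qquad \hat t=\hat t_{r_n}(\Z).
\]
The Gaussian Poincar\'e inequality gives $\Var\|\X\|\le\sigma_X^2$. Therefore
\[
\E\|\Y-\X\|^2=(r_n-\E\|\X\|)^2+\Var\|\X\|\le n\sigma_W^2,
\]
and $r_n/\sqrt n\to\sigma_X+\sigma_W$. By \eqref{eq:energy}, uniformly on compact sets of positive gains,
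\[
n\E_t(\hat t-t)^2\le\frac1{(\sigma_X+\sigma_W)^2}+\frac1{2t^2(\sigma_X+\sigma_W)^4}+o(1).
\]
In particular $\cR(t_0)\le t_0^2/F_0(S_+)$.

\medskip\noindent\textbf{Advantages:} no key, no prior knowledge of the gain, and one norm computation at each end.

\noindent\textbf{Drawbacks:} the block length must be at least $\sigma_X^2/\sigma_W^2$. Section~\ref{sec:strong} treats larger hosts.

\subsection{Dirty paper coding with a constant-energy residual}\label{sec:dpc}

Here we prove that $\cR(t_0)\le t_0^2/F^*$ for all parameters. The scheme combines host scaling with Costa's coding \cite{Costa}, as in \cite{GWS}. In addition it fixes the energy of the part of $\Y$ that is not decoded. After rescaling we may take $t_0=1$, $\sigma_X^2=Q$ and $\sigma_W^2=P$.

Let $S$ maximize $F$. We have $S>0$, since $F(S)\le S$ and $F^*>0$. If $x(S)=\chi(S)$, then $F^*=F_0(S)\le F_0(S_+)$ and Section~\ref{sec:sphere} suffices. Otherwise choose $D\in(0,S)$ with $\chi(D)<x(S)$. At $\rho=\rho_*:=\sqrt{(S-D)/(S+1)}$ one has
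\[
\rho\sqrt{S-D}+\sqrt{(1-\rho^2)D}=\sqrt{S+1}-\frac{1+\chi(D)}{2\sqrt{S+1}}
>\sqrt{S+1}-\frac{1+x(S)}{2\sqrt{S+1}}=\frac{S+Q-P}{2\sqrt Q}.
\]
Fix $0<\rho<\rho'<\rho_*$ with $\rho$ so close to $\rho_*$ that the first expression still exceeds the last.

\emph{Embedder.} The key consists of $M=\lceil(1-\rho^2)^{-n/2}\rceil$ independent uniform unit vectors. Let $\U$ be the one most correlated with $\X$. Let $\U'$ be the unit vector along the projection of $\X$ onto $\U^\perp$, and set
\[
\Y=\sqrt{n(S-D)}\,\U+\sqrt{nD}\,\U' .
\]
For fixed $a\in(0,1)$, the spherical cap $\{v_1\ge a\}$ has probability $(1-a^2)^{n/2}e^{o(n)}$. So $\langle\U,\X\rangle/\|\X\|\to\rho$ in probability. This ratio is bounded and independent of $\|\X\|$, and thus
\[
\tfrac1n\E\|\Y-\X\|^2\to S+Q-2\sqrt Q\Big(\rho\sqrt{S-D}+\sqrt{(1-\rho^2)D}\Big)<P .
\]

\emph{Decoder.} The receiver picks the codeword most correlated with $\Z$. Take $\eta$ so small that $t\sqrt{S-D}/\sqrt{t^2S+1}>\rho'$ on $[1-\eta,1+\eta]$. By Gaussian concentration, $\langle\U,\Z\rangle/\|\Z\|>\rho'$ outside an event of exponentially small probability, uniformly on that interval.

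The other codewords are not independent of $\Z$, a difficulty pointed out in \cite{GWS}. However, given $\X$, $\N$, $\U$ and its index, each of them is uniform on $\{\bv:\|\bv\|=1,\ \langle\bv,\X\rangle\le\langle\U,\X\rangle\}$. Except with probability $2^{-M}$, this set contains a hemisphere. So the probability that one of them has correlation above $\rho'$ with $\Z$ is at most $2^{-M}+2M(1-\rho'^2)^{n/2}e^{o(n)}$. The decoding error probability is therefore exponentially small.

\emph{Estimator.} We clip the estimate to $[1-\eta,1+\eta]$. Decoding errors then add $o(1/n)$ to the MSE, and it is enough to analyze the estimator that uses the true $\U$. Let
\[
\hat t'=\frac{\langle\Z,\U\rangle}{\sqrt{n(S-D)}},\qquad
\hat t''=\hat t_{\sqrt{nD}}(\text{projection of }\Z\text{ onto }\U^\perp).
\]
Given $(\X,K)$ these are independent, and $\hat t'$ is unbiased with variance $1/(n(S-D))$. Average them with weights proportional to $S-D$ and $F_0(D)$. Applying \eqref{eq:energy} with $m=n-1$, and letting $n\to\infty$ and then $\eta\downarrow0$, we get
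\[
\cR(1)\le\frac1{S-D+F_0(D)}=\frac1{S-\frac12+\Gamma(\chi(D))}.
\]
Finally let $\chi(D)\uparrow\min\{x(S),1\}$. The denominator tends to $F^*$.\qed

\medskip\noindent\textbf{Advantages:} together with Section~\ref{sec:sphere}, it reaches $t_0^2/F^*$ for all powers.

\noindent\textbf{Drawbacks:} the codebook is exponentially large and is tuned to a neighborhood of $t_0$.

\subsection{Hosts whose power grows with the block length}\label{sec:strong}

We now prove the upper bound in Theorem~\ref{th:joint}. The embedder rounds the norm of the host and writes its binary digits into the direction of the host. This is quantization index modulation \cite{CW}, made insensitive to the gain by acting on angles as in \cite{AQIM}.

Put $\lambda=\log n$, $r_0=\sigma_X\sqrt n$, $\delta=\lambda^2/r_0$ and $k=\lceil\log_2(2r_0+2)\rceil=O(\lambda)$. Consider the event
\[
\mathcal E=\Big\{\big|\|\X\|-r_0\big|\le\lambda\sigma_X,\ \max_{i\le k}|X_i|\le\lambda\sigma_X\Big\}.
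\]
Outside $\mathcal E$, set $\Y=\X$. On $\mathcal E$, let $r=\lceil\|\X\|\rceil$, with binary digits $b_1,\dots,b_k$. For $i\le k$, let $\theta_i$ be a point of $\delta(2\mathbb Z+b_i)$ nearest to $X_i/\|\X\|$. Multiply the other coordinates of $\X/\|\X\|$ by a common positive factor so as to obtain a unit vector $\bth$, and set $\Y=r\bth$.

For large $n$, the first $k$ coordinates of both unit vectors have norm at most $1/2$. The map $\bv\mapsto\sqrt{1-\|\bv\|^2}$ is $1$-Lipschitz on that ball, so $\|\bth-\X/\|\X\|\|\le2\sqrt k\,\delta$. Hence $\|\Y-\X\|=O(\lambda^{5/2})$, and the power constraint holds.

Now suppose that $\mathcal E$ occurs and that $\|\N\|^2\le2n$, $|\langle\bth,\N\rangle|\le\lambda$ and $\max_{i\le k}|N_i|\le\lambda$. These conditions hold together with probability $1-e^{-\Omega(\lambda^2)}$. Uniformly in $t\in[t_1,t_2]$, we then have $tr/\|\Z\|=1+O(\lambda/r_0+\sigma_X^{-2})$. Since $|\theta_i|\le2\lambda/\sqrt n+\delta$ for $i\le k$,
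\[
\frac{Z_i}{\|\Z\|}-\theta_i=\theta_i\Big(\frac{tr}{\|\Z\|}-1\Big)+\frac{N_i}{\|\Z\|}=o(\delta).
\]
The receiver therefore finds $b_i$ as the parity of the integer nearest to $Z_i/(\delta\|\Z\|)$. It outputs $\hat t_r(\Z)$ for the decoded $r$, clipped to $[t_1,t_2]$ (or $t_1$ if it decodes $r=0$). The exceptional events add $e^{-\Omega(\lambda^2)}=o(r_0^{-2})$ to the MSE. On $\mathcal E$ we have $r=(1+o(1))r_0$, so \eqref{eq:energy} bounds the MSE by $(1+o(1))r_0^{-2}$.\qed

\section{Fisher information analysis}\label{sec:fisher}

Let $\bar\Gamma$ equal $\Gamma$ on $[1/3,\infty)$, and let $\bar\Gamma(x)=(3+36x)/50$ on $[0,1/3]$. The latter is the tangent to $\Gamma$ at $1/3$. Define
\[
A(S)=S-\tfrac12+\bar\Gamma(x(S)),\qquad
B(S)=F_0(S)+\tfrac98\,\Gamma'(\chi(S))\,\big(x(S)-\chi(S)\big).
\]

\begin{proposition}\label{prop}
For every $n\ge1$ and every embedder, $S=t_0^2\E\|\Y\|^2/(n\sigma_N^2)$ lies in $[S_-,S_+]$, and
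\[
t_0^2I_n(t_0)\le n\min\{A(S),B(S)\}.
\]
\end{proposition}

The idea of reading the embedding power as a transport cost comes from Wu and Verd\'u \cite{WV}. Bounds on the Fisher information about \emph{location} in terms of that cost, obtained along the Gaussian semigroup, appear in \cite{CEP,LL}. Step~1 below is an integrated Euclidean case of the dimensional evolution variational inequality of Erbar, Kuwada and Sturm \cite[Theorem~2]{EKS}; we include a direct proof. The remaining steps relate the information about the \emph{gain} to the location information at all smaller noise levels.

Replace $\X,\Y,\N$ by $t_0\X/\sigma_N$, $t_0\Y/\sigma_N$, $\N/\sigma_N$. Then $\X=\sqrt Q\,\G$, where $\G$ and $\N$ are standard Gaussian, $\E\|\Y\|^2=nS$ and $\E\|\Y-\X\|^2\le nP$. The triangle inequality gives $S\in[S_-,S_+]$. If $S=0$, then $I_n=A=B=0$, so assume $S>0$. For $0<s\le1$ let
\[
\Z_s=\Y+\sqrt s\,\N,\qquad \g_s=s^{-1/2}\,\E[\N\mid\Z_s,K],\qquad j(s)=\tfrac1n\E\|\g_s\|^2\le\frac1s,
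\]
and let $\Z_0=\Y$. The vector $-\g_s$ is the gradient of the log-density of $\Z_s$ given $K$. The proof has six steps.

\step1 \emph{The power constraint implies}
\begin{equation}\label{eq:transport}
\int_0^1\exp\Big(\frac12\int_s^1j(r)\,dr\Big)ds\le1+x(S).
\end{equation}

\begin{proof}
Suppose first that there is no key. Let $C(s)$ be the maximum of $\E\langle\Z_s,\G'\rangle$ over all couplings of $\Z_s$ with a standard Gaussian vector $\G'$.

Fix $s>0$. The density $p_s$ of $\Z_s$ is positive and bounded and has finite second moment, so its differential entropy $h(\Z_s)$ is finite. We use the theorems of Brenier and McCann \cite[Theorems 2.12 and 4.8]{Villani}. They give a convex function $\Psi$ such that $(\Z_s,\nabla\Psi(\Z_s))$ is an optimal coupling and
\begin{equation}\label{eq:MA}
p_s=p_{\G}(\nabla\Psi)\det\nabla^2\Psi\quad\text{a.e.}
\end{equation}
Here $\nabla^2\Psi$ is the Hessian in the second-order expansion of $\Psi$, which exists almost everywhere by Alexandrov's theorem. As $p_s>0$, the function $\Psi$ is finite everywhere.

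Both $\Psi$ and its convex conjugate $\Psi^*$ have affine minorants, and $\Psi(\z)+\Psi^*(\nabla\Psi(\z))=\langle\z,\nabla\Psi(\z)\rangle$. So $C(s)=\E\Psi(\Z_s)+\E\Psi^*(\G)$, with both terms finite. For $0<\epsilon\le s$, Young's inequality gives $C(s-\epsilon)\le\E\Psi(\Z_{s-\epsilon})+\E\Psi^*(\G)$. With Jensen's inequality,
\[
C(s)-C(s-\epsilon)\ge\E\Psi(\Z_s)-\E\Psi(\Z_{s-\epsilon})\ge0 .
\]
Thus $C$ is nondecreasing. For $\epsilon<s$ the middle term equals
\[
\int p_{s-\epsilon}(\z)\,\E\big[\Psi(\z+\sqrt\epsilon\,\N)-\Psi(\z)-\sqrt\epsilon\,\langle\nabla\Psi(\z),\N\rangle\big]\,d\z ,
\]
and the expression in brackets is nonnegative. Divide by $\epsilon$ and apply Fatou's lemma. Wherever $C$ is differentiable,
\[
C'(s)\ge\frac12\E\operatorname{tr}\nabla^2\Psi(\Z_s)
\ge\frac n2\exp\Big(\frac1n\E\log\det\nabla^2\Psi(\Z_s)\Big)
=\frac n2\exp\frac{h(\G)-h(\Z_s)}n ,
\]
where we used the AM--GM inequality, Jensen's inequality and \eqref{eq:MA}.

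De Bruijn's identity (see \cite{GSV}) says that $h(\Z_1)-h(\Z_s)=\frac n2\int_s^1j$. The second moment of $\Z_1$ gives $h(\Z_1)\le h(\G)+\frac n2\log(S+1)$ and $C(1)\le n\sqrt{S+1}$. By monotonicity, $C(1)-C(0)\ge\int_0^1C'$. Therefore
\begin{equation}\label{eq:corr}
\frac1n\E\langle\Y,\G\rangle\le\sqrt{S+1}-\frac12\int_0^1\exp\Big(-\frac12\log(S+1)+\frac12\int_s^1j(r)\,dr\Big)ds .
\end{equation}

If there is a key, $\G$ is still standard Gaussian given $K$, so \eqref{eq:corr} holds conditionally on $K$. Its right side is jointly concave in $(S,j)$. By Jensen's inequality it also holds after averaging over $K$.

The power constraint says that the left side of \eqref{eq:corr} is at least $(S+Q-P)/(2\sqrt Q)$. Rearranging gives \eqref{eq:transport}.
\end{proof}

\step2 \emph{For $D>0$ let $\omega_D(r)=\sqrt{D+1}\,(\sqrt{D+r}-\sqrt D)/(D+r)^2$. Then}
\begin{gather}
x(S)-\chi(D)\ge\int_0^1\omega_D(r)\big[(D+r)^2j(r)-(D+r)\big]dr,\label{eq:lin}\\
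(2D+1)^2\int_0^1\omega_D(r)\,dr=\frac1{\Gamma'(\chi(D))}.\label{eq:mass}
\end{gather}

\begin{proof}
From $e^z\ge1+z$,
\[
\exp\Big(\frac12\int_s^1j\Big)\ge\sqrt{\frac{D+1}{D+s}}\,\Big[1+\frac12\int_s^1\Big(j(r)-\frac1{D+r}\Big)dr\Big].
\]
The first factor on the right has integral $1+\chi(D)$ over $[0,1]$. Integrate in $s$, exchange the order of integration and use Step 1. This gives \eqref{eq:lin}. With $\mu=\sqrt{D/(D+1)}$, direct integration gives $\int_0^1\omega_D=(1-\mu)^2/\mu$. Now \eqref{eq:mass} follows from \eqref{eq:mu}.
\end{proof}

Let $\mathcal H$ be the space of functions $u(\z,k)$ with $\E\Var(u(\Z_1,K)\mid\Y,K)<\infty$. Evaluating all functions at $(\Z_1,K)$, define on $\mathcal H$
\[
[u,v]=\tfrac1n\E\Cov(u,v\mid\Y,K),\qquad \tau(u)=\tfrac1n\E\Cov(u,\|\N\|^2\mid\Y,K).
\]
The function $q(\z)=\|\z\|^2/2$ belongs to $\mathcal H$, with $[q,q]=S+\frac12$ and $\tau(q)=1$.

\step3 \emph{Let $u\in\mathcal H$ and $\tau=\tau(u)$. For $0<s<1$ there is a random vector $\bxi_s$, a function of $(\Z_s,K)$, such that $e(s)=\frac1n\E\|\bxi_s\|^2$ satisfies}
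\begin{gather}
e(s)=\sum_{l\ge0}e_ls^l,\qquad e_l\ge0,\qquad e_1\ge\tau^2,\qquad\int_0^1e(s)\,ds=[u,u],\label{eq:e}\\
\tfrac1n\E\langle\bxi_s,\g_s\rangle=\tau,\qquad
\tfrac1n\E\langle\bxi_s,\Z_s\rangle=[u,q]+\big(s-\tfrac12\big)\tau.\label{eq:pair}
\end{gather}

\begin{proof}
Given $(\Y,K)$, expand $u(\Y+\N,K)=\sum_\nu f_\nu H_\nu(\N)$ in orthonormal Hermite polynomials, indexed by multi-indices $\nu$. Let $u_s(\cdot,k)$ be the convolution of $u(\cdot,k)$ with $\mathcal N(\mathbf 0,(1-s)\mathbf I_n)$. For almost every $k$, the function $u(\cdot,k)$ is square integrable under some Gaussian law of unit covariance. So $u_s(\cdot,k)$ is finite and smooth. Put $\bxi_s=\nabla u_s(\Z_s,K)$.

Mehler's formula \cite{Janson} gives $u_s(\Y+\sqrt s\,\N,K)=\sum_\nu s^{|\nu|/2}f_\nu H_\nu(\N)$. Writing $\epsilon_i$ for the $i$th unit multi-index, we obtain
\[
(\bxi_s)_i=\sum_{\nu:\,\nu_i\ge1}\sqrt{\nu_i}\,s^{(|\nu|-1)/2}f_\nu H_{\nu-\epsilon_i}(\N).
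\]
Hence $ne(s)=\sum_{\nu\ne0}|\nu|s^{|\nu|-1}\E f_\nu^2$. Its integral is $\sum_{\nu\neq0}\E f_\nu^2=n[u,u]$.

Since $\|\N\|^2-n=\sqrt2\sum_iH_{2\epsilon_i}(\N)$, we have $n\tau=\sqrt2\sum_i\E f_{2\epsilon_i}$. By Cauchy--Schwarz, $e_1\ge\frac2n\sum_i\E f_{2\epsilon_i}^2\ge\tau^2$. The expansion also gives
\[
\E\langle\bxi_s,\N\rangle=\sqrt s\,n\tau,\qquad
\E\langle\bxi_s,\Y\rangle=\sum_i\E[Y_if_{\epsilon_i}]=n[u,q]-\frac{n\tau}2 .
\]
These imply \eqref{eq:pair}, because $\bxi_s$ is a function of $(\Z_s,K)$.
\end{proof}

\step4 \emph{Let $\gamma=t_0^2I_n(t_0)/n-S+\frac12$. Then $\gamma\le\frac12$, and some $u\in\mathcal H$ satisfies}
\begin{equation}\label{eq:gamma}
\gamma\le\tau(u)-[u,u].
\end{equation}

\begin{proof}
Differentiate the Gaussian mixture density under the integral sign. This shows that $t_0$ times the score at $t_0$ is $\ell(\Z_1,K)=\E[\langle\Y,\N\rangle\mid\Z_1,K]$. As $\E\langle\Y,\N\rangle^2=nS$,
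\[
t_0^2I_n(t_0)=nS-\E(\langle\Y,\N\rangle-\ell)^2 .
\]
So $\gamma\le\frac12$. Take $u=q-\ell$. Then $\langle\Y,\N\rangle-\ell=u-\frac12\|\N\|^2-\frac12\|\Y\|^2$, and
\[
\E(\langle\Y,\N\rangle-\ell)^2\ge\E\Var\big(u-\tfrac12\|\N\|^2\bigm|\Y,K\big)=n\big([u,u]-\tau(u)+\tfrac12\big).\qedhere
\]
\end{proof}

\step5 \emph{We have $\gamma\le\bar\Gamma(x(S))$, which is the bound $A(S)$.}

\begin{proof}
Apply Step 3 to the function $u$ of Step 4. Let $0<D\le1/3$ and $m=2D+1$. Expanding $\E\|(D+r)\g_r-m\bxi_r\|^2\ge0$ gives
\[
(D+r)^2j(r)-(D+r)\ \ge\ b(r):=(2m\tau-1)(D+r)-m^2e(r).
\]
In the power series of $b$, the coefficient of $r$ is at most $-(m\tau-1)^2$ by \eqref{eq:e}. All higher coefficients are nonpositive too. Appendix~\ref{app:moment}, applied term by term, gives $\int_0^1\omega_Db\ge\int_0^1\omega_D\int_0^1b$. Moreover, by \eqref{eq:gamma},
\[
\int_0^1b=m^2\Big(\tau-[u,u]-\frac1{2m}\Big)\ge m^2\big(\gamma-\Gamma(\chi(D))\big).
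\]
Insert this in \eqref{eq:lin}, use \eqref{eq:mass}, and write $y=\chi(D)$. We get
\[
\gamma\le\Gamma(y)+\Gamma'(y)\,(x(S)-y)\qquad\text{for every }y\in[1/3,1).
\]
If $x(S)<1$, take $y=\max\{x(S),1/3\}$. Otherwise use $\gamma\le\frac12$.
\end{proof}

\step6 \emph{We have $\gamma\le\Gamma(\chi(S))+\frac98\Gamma'(\chi(S))(x(S)-\chi(S))$, which is the bound $B(S)$.}

\begin{proof}
Write the function of Step 4 as $u=aq+v$, with $a\in\mathbb R$ and $[v,q]=0$. In this step $\tau$, $\bxi_r$ and $e$ refer to $v$. By \eqref{eq:gamma},
\[
\gamma\le a-a^2\big(S+\tfrac12\big)+\tau-[v,v]\le\Gamma(\chi(S))+\tau-[v,v].
\]
If $[v,v]=0$, then $\tau=0$ and the claim follows from \eqref{eq:x}. Otherwise $e>0$ on $(0,1)$, and
\begin{equation}\label{eq:excess}
\gamma-\Gamma(\chi(S))\le\frac{\tau^2}{4[v,v]}.
\end{equation}

Let $\g_r^\circ=\g_r-\Z_r/(S+r)$. From $\E\langle\g_r,\Z_r\rangle=n$ and \eqref{eq:pair},
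\[
\frac1n\E\|\g^\circ_r\|^2=j(r)-\frac1{S+r},\qquad
\frac1n\E\langle\g^\circ_r,\bxi_r\rangle=\tau\,\frac{S+1/2}{S+r}.
\]
Cauchy--Schwarz gives $(S+r)^2j(r)-(S+r)\ge\tau^2(S+\frac12)^2/e(r)$.

Both $1/e(r)$ and
\[
\frac{\omega_S(r)}r=\frac{\sqrt{S+1}}{(\sqrt{S+r}+\sqrt S)(S+r)^2}
\]
are nonnegative and nonincreasing. Apply Chebyshev's association inequality under the probability measure $2r\,dr$, and then Cauchy--Schwarz:
\[
\int_0^1\frac{\omega_S}e\ \ge\ \int_0^1\omega_S\int_0^1\frac{2r}{e(r)}\,dr
\ \ge\ \frac{\big(\int_0^1\sqrt{2r}\,dr\big)^2}{\int_0^1e}\int_0^1\omega_S
\ =\ \frac{8}{9[v,v]}\int_0^1\omega_S .
\]
Step 2 with $D=S$ now yields
\[
x(S)-\chi(S)\ge\frac8{9\,\Gamma'(\chi(S))}\cdot\frac{\tau^2}{4[v,v]}.
\]
Together with \eqref{eq:excess}, this proves the claim and Proposition~\ref{prop}.
\end{proof}

\section{Total MSE lower-bound and $S$ optimization}\label{sec:mse}

Put
\[
\bar F=\max_{S_-\le S\le S_+}\min\{A(S),B(S)\}.
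\]
Concavity of $\Gamma$ gives $F\le\min\{A,B\}$, so $F^*\le\bar F$. Write $\bar F(t)$ when $Q$ and $P$ are computed at the gain $t$. This is a continuous function of $t$, being the maximum of a continuous function over an interval with continuous endpoints. By Proposition~\ref{prop}, every embedder satisfies $I_n(t)\le n\bar F(t)/t^2$ for all $t>0$.

To cover biased estimators we use the van Trees inequality \cite{GL}. Suppose the likelihood is absolutely continuous in $t$, as it is here. Let $p$ be an absolutely continuous prior density on a compact interval, vanishing at the endpoints. Then the Bayes MSE of any estimator is at least $(\int I_np+\int p'^2/p)^{-1}$. On an interval $\mathcal T$ of length $2\eta$, the squared-cosine prior gives
\begin{equation}\label{eq:vt}
R_n(\mathcal T)\ge\Big(n\max_{t\in\mathcal T}\frac{\bar F(t)}{t^2}+\frac{\pi^2}{\eta^2}\Big)^{-1}.
\end{equation}

Since $A(S)\le S$, we have $\bar F(t)/t^2\le(\sigma_X+\sigma_W)^2/\sigma_N^2$. So \eqref{eq:vt} and Section~\ref{sec:strong} prove Theorem~\ref{th:joint}. For fixed powers, \eqref{eq:vt} and Section~\ref{sec:dpc} give
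\begin{equation}\label{eq:sandwich}
t_0^2/\bar F\le\cR(t_0)\le t_0^2/F^* .
\end{equation}
It remains to compare $\bar F$ with $F^*$.

\subsection{Weak watermark}

Assume Hypothesis 1. We show that $B(S)\le F_0(S_+)$ for all $S$, which gives $\bar F=F^*=F_0(S_+)$.

Write $a=\sqrt S$, $a_+=\sqrt{S_+}$ and $\beta(S)=2\sqrt{S+1}\,\Gamma'(\chi(S))$. By \eqref{eq:x} and \eqref{eq:mu},
\[
\frac{d}{da}F_0(a^2)=\beta(S)\kappa(S),\qquad
B(S)-F_0(S)=\frac98\,\beta(S)\sqrt{\frac PQ}\,(a_+-a)\Big(1-\frac{a_+-a}{2\sqrt P}\Big).
\]
The function $\beta$ is increasing, because
\[
\frac{d\log\beta}{d\mu}=\frac1\mu+\frac{\mu}{1-\mu^2}+\frac2{1+\mu}-\frac{4\mu}{1+\mu^2}\ge1+0+1-2=0 .
\]
Also $\kappa(S)/S=4\chi(S)$ is decreasing. Hence
\[
F_0(S_+)-F_0(S)\ge\beta(S)\kappa(S_+)\int_a^{a_+}\frac{z^2}{a_+^2}\,dz
\ge\beta(S)\kappa(S_+)(a_+-a)\frac a{a_+}.
\]
Hypothesis 1 gives $\frac98\sqrt{P/Q}\le\kappa(S_+)$. It also gives $2\sqrt P\le a_+$, so $1-(a_+-a)/(2\sqrt P)\le a/a_+$. The last display is therefore at least $B(S)-F_0(S)$, as required.

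In the other direction, the left derivative of $F(a^2)$ at $a_+$ is $\beta(S_+)\big(\kappa(S_+)-\sqrt{P/Q}\big)$. If $\sigma_W/\sigma_X>\kappa(S_+)$, it is negative, and then $F^*>F_0(S_+)$. With \eqref{eq:sandwich} and Section~\ref{sec:sphere}, this proves Theorem~\ref{th:main}(b), and part (a) under Hypothesis 1.

\subsection{Strong watermark and low SNR}\label{sec:strongwm}

Let $S^*$ maximize $F$, and write $T=S+1$.

\step1 \emph{If $x(S^*)\ge1/3$, then $\bar F=F^*$.}

\begin{proof}
Differentiating \eqref{eq:x},
\[
x'(S)=\frac{P+1-(\sqrt Q-3\sqrt T)(\sqrt Q-\sqrt T)}{2\sqrt{QT}},\qquad
x''(S)=-\frac{3T+P+1-Q}{4\sqrt Q\,T^{3/2}} .
\]
If $T\le Q$ and $S\ge S_-$, then $(\sqrt Q-3\sqrt T)(\sqrt Q-\sqrt T)\le(\sqrt Q-\sqrt S)^2\le P$. So $x'>0$ there, and $F$ and $A$ are strictly increasing. In particular $S^*+1\ge Q$.

On $\{T\ge Q\}$ the function $x$ is concave, and hence so is $A$. Since $x(S^*)\ge1/3$, the functions $A$ and $F$ have the same value and derivative at $S^*$. Thus $S^*$ satisfies the first-order optimality condition for $A$. It maximizes $A$ on $\{T\ge Q\}$, and therefore on $[S_-,S_+]$. So $\bar F\le A(S^*)=F^*$.
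\end{proof}

\step2 \emph{Each of Hypotheses 2 and 3 implies $x(S^*)\ge1/3$.}

\begin{proof}
Under Hypothesis 3, $x(S^*)\ge\chi(S^*)\ge\chi(1/3)=1/3$.

Assume $P\ge2Q$, and suppose that $x=x(S^*)<1/3$. Since $S^*>0=S_-$, we have $F'(S^*)\ge0$. Hence $d:=-x'(S^*)\le1/\Gamma'(x)<25/18$. Put $T=S^*+1$ and $y=\sqrt{T/Q}\ge1$. Solving \eqref{eq:x} for $P$ and substituting in the formula for $x'$ gives
\[
\frac PQ=(y-1)^2+\frac{y(1+x-y)}T,\qquad d=y-1-\frac{1+x}{2T}.
\]
If $y\le2$, then $y(1+x-y)\le1/3$, so $P/Q\le4/3$. If $y\ge2$, then $d>0$ and $y(y-\frac43)\ge\frac43(y-1)$, so
\[
\frac PQ\le(y-1)^2-\frac{4(y-1)}{3T}\le d^2<\Big(\frac{25}{18}\Big)^2<2 .
\]
Both cases contradict $P\ge2Q$.
\end{proof}

This completes the proof of Theorem~\ref{th:main}(a).

\subsection{Arbitrary powers}

Appendix~\ref{app:gap} shows that $\min\{A,B\}\le1.02F$ pointwise, so $\bar F\le1.02F^*$. Further, $A(S)\le S<S_+$ for $S<S_+$, while $B(S_+)=F_0(S_+)<S_+$. The maximum defining $\bar F$ is attained, so $\bar F<S_+$. Theorem~\ref{th:main}(c) now follows from \eqref{eq:sandwich}.

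\section{Intuitive insights}

A receiver that knows $\Y$ works with $\langle\Y,\Z\rangle$. The identity
\[
2t\langle\Y,\Z\rangle=\|\Z\|^2+t^2\|\Y\|^2-\|\N\|^2
\]
suggests why decoding $\Y$ is not needed. Once $\|\Y\|$ is fixed, the received energy carries the same information, apart from the fluctuation of $\|\N\|^2$. That fluctuation produces the second term of \eqref{eq:closed}. Decoding part of $\Y$ reduces this term, but it uses power that could have amplified the host. Under Hypothesis 1 no embedder gains from this exchange.

As an example, take $\mathrm{DWR}=30$~dB, $\sigma_W^2/\sigma_N^2=-5$~dB and $t_0=0.7$. In units of $\sigma_N^2/(n\sigma_X^2)$, the smallest MSE allowed by \eqref{eq:old} is about $2.15$, and the pilot bound is about $0.9396$. The optimum \eqref{eq:closed} is about $0.9425$.

\subsection{Future work}

Two questions remain open.
\begin{itemize}
\item When all three hypotheses fail, we do not know whether $\cR(t_0)=t_0^2/F^*$ always holds. By Section~\ref{sec:strongwm} it does hold if $x(S^*)\ge1/3$.
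\item Constant-energy embedding is optimal for $\sigma_W/\sigma_X\le\frac89\kappa(S_+)$ and suboptimal for $\sigma_W/\sigma_X>\kappa(S_+)$. We have not located the transition in general.
\end{itemize}

\appendix

\section{A moment inequality for $\omega_D$}\label{app:moment}

We prove that, for $0<D\le1/3$ and every integer $l\ge1$,
\begin{equation}\label{eq:moment}
\int_0^1r^l\omega_D(r)\,dr\le\frac1{l+1}\int_0^1\omega_D(r)\,dr .
\end{equation}

Let $\mu=\sqrt{D/(D+1)}\in(0,1/2]$. Direct integration gives
\[
\int_0^1(D+r)\,\omega_D(r)\,dr=\frac{2D}\mu\Big(\frac1\mu-1+\log\mu\Big),\qquad
\int_0^1\omega_D=\frac{(1-\mu)^2}\mu .
\]
Since $(D+\frac12)/D=(1+\mu^2)/(2\mu^2)$, the case $l=1$ is equivalent to
\[
L(\mu):=\frac{(1+\mu^2)(1-\mu)^2}{4\mu^2}-\frac1\mu+1-\log\mu\ge0 .
\]
This holds because $L'(\mu)=(1-\mu)^2(\mu^2+\mu-1)/(2\mu^3)<0$ on $(0,1/2]$ and $L(1/2)=\log2-11/16>0$.

Now put $w=\omega_D-\int_0^1\omega_D$. The function $\omega_D$ vanishes at $0$, increases up to $r=7D/9$ and then decreases. So the sign pattern of $w$ is $(-,+)$ or $(-,+,-)$. As $\int_0^1w=0$, the first pattern would give $\int_0^1rw>0$, contradicting the case $l=1$.

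Let $r_1<r_2$ be the two sign changes, and let $c_0+c_1r$ be the secant of $r^l$ through them. Then $c_1>0$. By convexity, $(r^l-c_0-c_1r)\,w(r)\le0$ on $[0,1]$. Hence $\int_0^1r^lw\le c_1\int_0^1rw\le0$, which is \eqref{eq:moment}.\qed

\section{Proof of $\min\{A,B\}\le1.02\,F$}\label{app:gap}

Fix $S$, and write $x=x(S)$ and $\chi=\chi(S)$. If $x\ge1/3$, then $A=F$. So assume $\chi\le x<1/3$, and put $w=1/3-\chi$. For $0\le z\le1/3$,
\begin{equation}\label{eq:tangent}
\bar\Gamma(z)-\Gamma(z)=\Big(\frac13-z\Big)^2\,\frac{0.72z+0.54}{1+z^2}\le0.702\Big(\frac13-z\Big)^2 ,
\end{equation}
since the fraction increases on that interval.

We have $S-\frac12=\frac1{4\chi}-1+\frac\chi4$ and $\frac1{4\chi}=\frac34\sum_{i\ge0}(3w)^i$. Using \eqref{eq:tangent} at $z=\chi$,
\[
F(S)\ge F_0(S)\ge\frac2{15}+1.28w+6w^2+20w^3 .
\]

If $x\ge\chi+w/3$, then \eqref{eq:tangent} gives $50(A-F)\le15.6w^2$. This is at most $F$, because $1.28w+20w^3\ge10w^2$ by AM--GM.

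If $x\le\chi+w/3$, use $\Gamma'\le1$ and $|\Gamma''(z)|\le6z\le2$ on $[0,1/3]$. They give
\[
50(B-F)\le50\Big[\frac{x-\chi}8+(x-\chi)^2\Big]\le2.1w+6w^2 .
\]
This is at most $F$, because $\frac1{15}+\frac1{15}+20w^3\ge w$ by AM--GM.\qed

\end{document}
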